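# Approximate iterations for structured matrices with non-isolated fixed points

Claude

*Autonomous unpublished manuscript*

**Abstract** Hackbusch, Khoromskij and Tyrtyshnikov proved that a superlinearly convergent iteration keeps its order under truncation, provided that it starts near a fixed point attracting a whole neighbourhood. We treat limits which need not be isolated fixed points, and starting values which need not be near the limit. Suppose that the iteration is smooth and superlinearly convergent near its limit, that its exact iterates lie within a small distance $\varepsilon$ of the structured set, and that the truncation is quasi-optimal. Then a compensated process reaches the accuracy $O(\varepsilon)$ at the speed of the exact iteration, whereas plain truncation can lose any power of $\log(1/\varepsilon)$. A second theorem covers plain truncation with prescribed tolerances. For $\|I-A\|<1$ it settles the problem, left open by those authors, of analysing the truncated Denman–Beavers and Newton–Schulz iterations for $\sqrt A$. If $A$ is also Hermitian and the sum of the errors is small compared with $\lambda_{\min}(A)$, the backward error in the Frobenius norm is at most this sum times a factor close to one.

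**Mathematics Subject Classification** 65F60 · 65F55 · 65J15

## 1 Introduction

Functions $f(A)$ of large matrices are often computed by an iteration $X_k=\Phi_k(X_{k-1})$. To keep the iterates in a set $S$ of data-sparse matrices, e.g., hierarchical matrices or short sums of Kronecker products, one applies a truncation operator $R$ with values in $S$:

$$\tilde X_0=R(X_0),\qquad \tilde X_k=R(\Phi_k(\tilde X_{k-1})). \tag{1.1}$$

The basic result on (1.1) is due to Hackbusch, Khoromskij and Tyrtyshnikov [8, Theorems 2.2 and 2.4]. They assume that, for all $X$ near $B=f(A)$,

$$\|\Phi_k(X)-B\|\le c_\Phi\|X-B\|^\alpha\qquad(\alpha>1), \tag{1.2}$$

$$\|X-R(X)\|\le c_R\|X-B\|+\varepsilon . \tag{1.3}$$

If $\varepsilon$ and the initial error are small, (1.1) then converges with order $\alpha$ until the error is at most $2\varepsilon$.

Condition (1.2) says that the iteration corrects its own errors. The following example shows its limits. Starting from $(Y_0,Z_0)=(A,I)$ with $\|I-A\|<1$, the Denman–Beavers iteration

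$$Y_{k+1}=\tfrac12(Y_k+Z_k^{-1}),\qquad Z_{k+1}=\tfrac12(Z_k+Y_k^{-1}) \tag{1.4}$$

and the Newton–Schulz iteration

$$Y_{k+1}=\tfrac12Y_k(3I-Z_kY_k),\qquad Z_{k+1}=\tfrac12(3I-Z_kY_k)Z_k \tag{1.5}$$

converge quadratically to $(A^{1/2},A^{-1/2})$ (cf. [9]). Every pair $(Y,Y^{-1})$ is a fixed point, so (1.2) fails. A truncation moves the limit and may destroy the commutativity of the iterates. The analysis of this situation is posed as an open problem in [8, Sect. 4.2.2].

Several lines of work are related. For contractions, truncated iterations with controlled ranks are studied in [2,3]. Stability of (1.4) and (1.5) to first order at the limit follows from the idempotence of the derivative [10]. First-order error propagation under sparse approximation is examined in [5], and for a related iteration in [17]. Global error bounds are known for sign iterations [4,15]. The recent bound in [6] for Newton's sign iteration, of which (1.4) is a block form, is independent of the number of steps and polynomial in the conditioning. These results bound the effect of errors of a given size. For a fixed set $S$ there is a further difficulty, since each truncation error depends on the errors accumulated before. In time stepping, this feedback has been controlled in [7] by using the small Lipschitz constant of the increments. No such smallness is available for (1.4) or (1.5).

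Our main result is Theorem 2.3. It allows us to replace (1.2) by smoothness of $\Phi$ and the condition

$$\|\Phi(\Phi(X))-\Phi(X)\|\le c\,\|\Phi(X)-X\|^\alpha\quad\text{near the limit}\qquad(\alpha>1), \tag{1.6}$$

which follows from (1.2) but admits whole manifolds of fixed points. Any starting value whose exact orbit converges to this limit is allowed. If the orbit is approximable in $S$ up to a small $\varepsilon$, a compensated form of (1.1) follows it up to $O(\varepsilon)$. For (1.1) itself this is false. Theorem 2.6 treats (1.1) with prescribed tolerances and contains the theorems of [8] as a special case. For (1.4) and (1.5) it leads to explicit bounds under arbitrary, sufficiently small, non-commuting errors. For Hermitian $A$, the backward error bound has the optimal leading constant one.

There is a price for the wider scope. Theorem 2.3 needs structure of the exact iterates, not only of the limit, and it stores one auxiliary element whose rank grows linearly with the number of steps. Its constant is independent of $\varepsilon$, but may be large for ill-conditioned problems.

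Section 2 contains the general theory. In Sect. 3 we discuss hierarchical and tensor formats, and in Sect. 4 the iterations (1.4) and (1.5).

## 2 Main result

### 2.1 Exact iteration

We first show that the failure of (1.2) for the square root cannot be repaired by a better formula.

**Proposition 2.1** *Let $f=(f_1,\dots,f_p)$ be continuous real functions on an open interval $J$. Let $\Phi(A;X)$, $X=(X^1,\dots,X^p)$, be a $p$-tuple of expressions formed from $A$, the $X^i$ and fixed scalars by finitely many additions, multiplications and inversions. Suppose that, for every diagonal $2\times2$ matrix $A$ with eigenvalues in $J$, the map $\Phi(A;\cdot)$ is defined at $B=f(A)$ and satisfies (1.2). Then every $f_i$ is rational.*

*Proof* Let $A=\operatorname{diag}(x,y)$. Conjugate the identity $\Phi(A;f(A))=f(A)$ by the rotation through the angle $t$, and differentiate at $t=0$. The derivative of $\Phi$ with respect to $X$ vanishes by (1.2). The derivative of its $i$th component with respect to $A$ has the form $H\mapsto\sum_{j=1}^m u_j(A)Hv_j(A)$, with scalar functions $u_j,v_j$ determined by $\Phi$ and $f$. Comparing the $(1,2)$ entries gives

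$$f_i(x)-f_i(y)=(x-y)\sum_{j=1}^m u_j(x)v_j(y).$$

We conclude by the classical argument for Loewner matrices (cf. [1]). Choose distinct $y_0,\dots,y_m\in J$ and $(c_0,\dots,c_m)\ne0$ with $\sum_lc_lv_j(y_l)=0$ for all $j$. Then

$$f_i(x)\sum_l\frac{c_l}{x-y_l}=\sum_l\frac{c_lf_i(y_l)}{x-y_l},$$

and the sum on the left is a non-zero rational function. □

Now let $V$ be a normed space and $X_k=\Phi_k(X_{k-1})$ an exact orbit in $V$. We assume that there are linear maps $T_k$ and constants $q$, $c_2$, $\eta>0$, $a_j$ such that

$$\|T_k\|\le q,\qquad \|\Phi_{k+1}(X_k+H)-X_{k+1}-T_kH\|\le c_2\|H\|^2\quad\text{for }\|H\|\le\eta, \tag{2.1}$$

$$\|T_k(T_j-I)\|\le a_j\quad\text{for }j<k,\qquad \sum_{j\ge0}a_j<\infty . \tag{2.2}$$

**Lemma 2.2** *Let $\Phi_k=\Phi$ and $X_k\to X_\infty$. Assume that $\Phi$ is twice continuously differentiable on an open set containing all $X_k$ and $X_\infty$, and that (1.6) holds near $X_\infty$. Then (2.1) and (2.2) hold with $T_k=\Phi'(X_k)$, and $\|X_k-X_\infty\|\le C\lambda^{\alpha^k}$ for some $C$ and $\lambda<1$.*

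*Proof* The orbit together with its limit is compact, so Taylor's formula gives (2.1). The increments $d_k=\|X_{k+1}-X_k\|$ tend to zero and eventually satisfy $d_{k+1}\le cd_k^\alpha$. This implies the stated rate.

By (1.6), $\Phi(\Phi(X))-\Phi(X)=o(\|X-X_\infty\|)$. Hence $T:=\Phi'(X_\infty)$ satisfies $T^2=T$, and therefore

$$T_k(T_j-I)=(T_k-T)(T_j-I)+T(T_j-T). \tag{2.3}$$

For $k>j$ the right-hand side is $O(\lambda^{\alpha^j})$, which proves (2.2). □

### 2.2 Iteration with compensated truncation

Let $R:V\to S$ satisfy the analogue of (1.3) along the orbit:

$$\|X-R(X)\|\le c_R\|X-X_k\|+\varepsilon\qquad\text{for }\|X-X_k\|\le\eta,\quad 0\le k\le K. \tag{2.4}$$

The *compensated process* starts from $W_0=X_0$, $\tilde X_0=R(X_0)$ and continues by

$$\tilde X_{k+1}=R\bigl(\Phi_{k+1}(W_k)\bigr),\qquad W_{k+1}=W_k+\Phi_{k+1}(\tilde X_k)-\tilde X_k . \tag{2.5}$$

Without truncation both sequences coincide with $X_k$. The sum $W_k$ is not truncated, but all its increments are evaluated at elements of $S$.

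Accumulating increments evaluated at a truncated copy is an idea taken from [7], and it is akin to compensated summation [11]. The new feature of (2.5) is that the accumulated sum passes through $\Phi$ before it is truncated. Errors enter $W_k$ through $T_j-I$ and are read out through $T_k$, so that (2.2) almost annihilates them.

**Theorem 2.3** *Assume (2.1), (2.2) and (2.4) with $K\ge1$, and put*

$$\Gamma:=\prod_{j\ge0}\bigl(1+(1+c_R)a_j\bigr),\qquad \omega:=2(q+2)K\Gamma\varepsilon .$$

*If*

$$\omega\le\eta\qquad\text{and}\qquad 2(1+c_R)c_2\,\omega^2\le\varepsilon, \tag{2.6}$$

*then (2.5) is well defined up to step $K$, and*

$$\|\tilde X_k-X_k\|\le2\Gamma\varepsilon\qquad(0\le k\le K). \tag{2.7}$$

*Proof* Let $H_k=\tilde X_k-X_k$, $D_k=W_k-X_k$ and $u=2\Gamma\varepsilon$. The partial products $\Gamma_k=\prod_{j<k}(1+(1+c_R)a_j)$ satisfy

$$\Gamma_k=1+(1+c_R)\sum_{j<k}a_j\Gamma_j. \tag{2.8}$$

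We prove $\|H_k\|\le2\Gamma_k\varepsilon$ by induction. For $k=0$ this follows from (2.4). Assume it for all $j\le k$, where $k<K$.

Since $\|H_j\|\le u\le\omega\le\eta$, (2.1) gives

$$\Phi_{j+1}(\tilde X_j)=X_{j+1}+T_jH_j+r_j,\qquad \|r_j\|\le c_2u^2\le\varepsilon\le u .$$

Inserting this into (2.5) and using $D_0=0$, we find

$$D_k=\sum_{j<k}\bigl((T_j-I)H_j+r_j\bigr),\qquad \|D_k\|\le k(q+2)u\le\omega .$$

Thus (2.1) applies to $W_k$. Together with (2.2) it yields

$$e:=\|\Phi_{k+1}(W_k)-X_{k+1}\|\le\|T_kD_k\|+c_2\omega^2\le\sum_{j<k}a_j\|H_j\|+qkc_2u^2+c_2\omega^2 .$$

Because $qku^2\le\omega^2$, (2.6) and (2.8) imply

$$(1+c_R)e\le2(\Gamma_k-1)\varepsilon+\varepsilon .$$

In particular $e\le u\le\eta$. Now (2.4) shows $\|H_{k+1}\|\le(1+c_R)e+\varepsilon\le2\Gamma_k\varepsilon$, which completes the induction. □

Condition (2.6) permits a number of steps of order $\varepsilon^{-1/2}$, far more than is needed.

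**Corollary 2.4** *Under the premises of Lemma 2.2 there is $\varepsilon_0>0$, depending only on $\Phi$, $X_0$ and $c_R$, with the following property. For $0<\varepsilon\le\varepsilon_0$ there is $K\le\log_\alpha\log(1/\varepsilon)+O(1)$ such that (2.4) implies*

$$\|\tilde X_k-X_\infty\|\le C\lambda^{\alpha^k}+2\Gamma\varepsilon\quad(k\le K),\qquad \|\tilde X_K-X_\infty\|\le3\Gamma\varepsilon .$$

*Proof* Take the least $K\ge1$ with $C\lambda^{\alpha^K}\le\varepsilon$. Since $K^2\varepsilon\to0$ as $\varepsilon\to0$, (2.6) holds for small $\varepsilon$. □

**Remark 2.5** Neither the compensation nor the assumption on the orbit can be omitted. In both examples below, $R$ is the orthogonal projection onto a subspace $S$, and (1.6) holds with $\alpha=2$.

(a) For $\beta>1$ let

$$\Phi(s,x,y)=\bigl(s^2,\ \beta x+(1-\beta)y,\ \beta x+(1-\beta)y\bigr),\qquad S=\{y=0\},\qquad X_0=(\tfrac12,\varepsilon,\varepsilon).$$

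Then $X_k=(2^{-2^k},\varepsilon,\varepsilon)$. Conditions (2.1), (2.2) and (2.4) hold with $c_R=1$ and with $q,c_2,\eta,a_j$ independent of $\varepsilon$. The plain process (1.1) produces $(2^{-2^k},\beta^k\varepsilon,0)$. Distinguishing whether or not $2^k\le\frac12\log_2(1/\varepsilon)$, we see that its error at every step is at least

$$\min\Bigl\{\sqrt\varepsilon,\ \Bigl(\bigl(\tfrac12\log_2\tfrac1\varepsilon\bigr)^{\log_2\beta}-1\Bigr)\varepsilon\Bigr\}.$$

The compensated process attains $O(\varepsilon)$. This order is optimal, as $\operatorname{dist}(X_\infty,S)=\varepsilon$.

(b) Let $\Phi(s,x)=(s^2,x+s^2)$, $S=\{s=0\}$ and $X_0=(\frac12,0)$. The limit $(0,\frac14+\frac1{16}+\cdots)$ lies in $S$, so (1.3) holds with $\varepsilon=0$. Nevertheless, (1.1) stays at $(0,0)$, and (2.5) stays at $(0,\frac14)$ for $k\ge1$.

### 2.3 The case of prescribed tolerances

If the ranks are adapted to given tolerances, the plain process takes the form

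$$\tilde X_0=X_0+\mathcal E_0,\qquad \tilde X_k=\Phi_k(\tilde X_{k-1})+\mathcal E_k,\qquad \tau_k:=\|\mathcal E_k\|. \tag{2.9}$$

We separate a defect, which the iteration removes, from a drift of the limit, which it preserves. Such a separation is used for density matrix purification in [14].

Let $g:[0,1]\to[0,1]$ be increasing and convex with $g(t)\le t^\alpha$. Fix $t_0\in[0,1)$, $\vartheta\in(0,1]$ and $b>0$, and put

$$t_k=g(t_{k-1}),\qquad\delta_k=1-t_k,\qquad\bar s_k=t_k+\vartheta\delta_k .$$

Let $\rho_k:V\to[0,\infty]$ be *defects* with $\rho_0(X_0)\le t_0$. Let $G$ be a *limit map* with values in a normed space $V'$, defined wherever $\rho_k\le\bar s_k$ for some $k$. The desired result is $B=G(X_0)$. It is read off from the iterates by a linear map $\pi:V\to V'$ with $\|\pi\|\le1$. With

$$\Omega_k=\{X:\ \rho_k(X)\le\bar s_k,\ \|G(X)-B\|\le b\},$$

we require the following.

**(A1)** If $X\in\Omega_{k-1}$, then $\rho_k(\Phi_k(X))\le g(\rho_{k-1}(X))$ and $G(\Phi_k(X))=G(X)$.

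**(A2)** If $X\in\Omega_k$ and $\rho_k(X)+\ell_k\|\mathcal E\|\le\bar s_k$, then

$$\rho_k(X+\mathcal E)\le\rho_k(X)+\ell_k\|\mathcal E\|,\qquad\|G(X+\mathcal E)-G(X)\|\le L_k\|\mathcal E\|.$$

**(A3)** If $X\in\Omega_k$ and $\rho_k(X)\le\frac12$, then $\|\pi X-G(X)\|\le C_0\rho_k(X)$.

**Theorem 2.6** *Assume (A1)–(A3), and define $s_0=t_0+\ell_0\tau_0$, $s_k=g(s_{k-1})+\ell_k\tau_k$. Suppose that $s_k\le\bar s_k$ for $k\le K$ and that $\sum_{k\le K}L_k\tau_k\le b$. Then (2.9) is well defined up to step $K$, and*

$$\rho_k(\tilde X_k)\le s_k,\qquad\|G(\tilde X_k)-B\|\le\sum_{j\le k}L_j\tau_j . \tag{2.10}$$

*The same bounds hold for $\tilde X_k-\mathcal E_k$. If $k\ge1$ and $s_{k-1}\le\frac12$, then*

$$\|\pi\tilde X_k-B\|\le C_0s_{k-1}^\alpha+\tau_k+\sum_{j<k}L_j\tau_j . \tag{2.11}$$

*The condition $s_k\le\bar s_k$ is satisfied if $\theta:=\sum_{k\le K}\ell_k\tau_k/\delta_k\le\vartheta$, and in that case $s_k\le t_k+\theta\delta_k$.*

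*Proof* For $k=0$, (2.10) follows from (A2). If it holds for $k-1$, then $\tilde X_{k-1}\in\Omega_{k-1}$. By (A1), the element $X=\Phi_k(\tilde X_{k-1})$ satisfies $\rho_k(X)\le g(s_{k-1})$ and $G(X)=G(\tilde X_{k-1})$. Hence $X\in\Omega_k$ and $\rho_k(X)+\ell_k\tau_k\le s_k\le\bar s_k$. Now (A2) gives (2.10), and (A3), applied to $X$, gives (2.11).

For $0\le\theta'\le1$, convexity implies

$$g(t_{k-1}+\theta'\delta_{k-1})=g\bigl((1-\theta')t_{k-1}+\theta'\bigr)\le(1-\theta')t_k+\theta'=t_k+\theta'\delta_k .$$

By induction, $s_k\le t_k+\delta_k\sum_{j\le k}\ell_j\tau_j/\delta_j$. This proves the last statement. □

**Remark 2.7** Let (1.2) hold in the ball of radius $\varepsilon_\Phi$, and put $c=c_\Phi^{1/(\alpha-1)}$. Take $X_0=B$, $t_0=0$, $G\equiv B$, $\rho_k(X)=c\|X-B\|$, $g(t)=t^\alpha$, $\ell_k=c$, $L_k=0$ and $\vartheta=\min(1,c\varepsilon_\Phi)$, and let $\mathcal E_0$ be the initial error. Then (1.3) gives $s_k\le(1+c_R)s_{k-1}^\alpha+c\varepsilon$. This is the recursion [8, (2.17)], from which both theorems of [8] follow.

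## 3 Truncation operators

### 3.1 General framework

If $R$ is quasi-optimal, i.e., $\|X-R(X)\|\le c_R\operatorname{dist}(X,S)$, then (2.4) holds with

$$\varepsilon=c_R\max_{k\le K}\operatorname{dist}(X_k,S). \tag{3.1}$$

In both formats below, the singular value decomposition gives a best approximation in the Frobenius norm (cf. [8, Sect. 3]). For matrices of order $n$, it is quasi-optimal in the spectral norm with $c_R=\sqrt n$.

Let $S=S_r$ belong to a scale with $S_r\pm S_{r'}\subset S_{r+r'}$ and $\Phi_k(S_r)\subset S_{\varphi(r)}$, and let $X_0\in S_r$. Then (2.5) shows

$$W_k\in S_{r+k(r+\varphi(r))}. \tag{3.2}$$

If $\varphi$ is a polynomial, all ranks occurring in (2.5) are therefore polynomial in $r$ and $k$.

It remains to estimate (3.1). The iterates of Sect. 4 have the form $\psi(A)$, where

$$\psi\text{ is holomorphic for }|z-1|<1,\qquad|\psi(z)|\le\frac2{1-|z-1|}. \tag{3.3}$$

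In the next two lemmata, $A$ is Hermitian with spectrum in $[1/\kappa,1]$, $0<\varepsilon<1$, and the spectral norm is used. Estimates of this kind are known (cf. [13,16]). We include proofs because we need uniformity in $\psi$.

### 3.2 Application to hierarchical block matrices

Consider the weakly admissible partition given by a binary cluster tree of depth $d$. The set $S_r$ consists of the matrices whose blocks between sibling clusters have rank at most $r$.

The *cut rank* of $X$ is the largest rank of the submatrices $X_{t,t^c}$ and $X_{t^c,t}$ over all clusters $t$. It is subadditive under sums and products and invariant under inversion. Cut rank at most $r$ implies $X\in S_r$, which in turn implies cut rank at most $dr$. Hence $\varphi(r)=O(dr)$ for (1.4) and (1.5).

**Lemma 3.1** *If $A$ has cut rank $r_A$ and $\psi$ satisfies (3.3), then $\operatorname{dist}(\psi(A),S_r)\le\varepsilon$ for some $r=O(r_A\log(2\kappa)\log(2\kappa/\varepsilon))$.*

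*Proof* Put $\gamma=1-1/(2\kappa)$. The function $\chi(x)=\psi(1-\gamma x)$ is bounded by $4\kappa$ in the unit disc, and the spectrum of $A$ corresponds to points of $[0,\gamma]$.

Let $\mathcal B$ be the Blaschke product with $m$-fold zeros at $x_j=1-2^{-j}$, $0\le j<J:=\lceil\log_2(2\kappa)\rceil$. On $[x_j,x_{j+1}]$ we have $(x-x_j)/(1-x_jx)\le\frac12$. Hence $|\mathcal B|\le2^{-m}$ on $[0,\gamma]$.

In the Hardy space $H^2$, write $\chi=\chi_0+\mathcal Bw$ with $\chi_0\perp\mathcal BH^2$. Then $\chi_0$ is rational of degree at most $mJ$, and $\|w\|_{H^2}\le4\kappa$. Since $|w(x)|\le\|w\|_{H^2}(1-x^2)^{-1/2}$, we obtain $|\chi-\chi_0|\le2^{-m}\,4\kappa\sqrt{2\kappa}$ on $[0,\gamma]$. Splitting $\chi_0$ into factors of degree one shows that $\chi_0((I-A)/\gamma)$ has cut rank at most $mJr_A$. It suffices to take $m=O(\log(2\kappa/\varepsilon))$. □

### 3.3 Application to tensor approximations

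Now let $S_r$ be the set of sums of $r$ Kronecker products of two factors. For (1.5) we have $\varphi(r)=r+r^3$.

**Lemma 3.2** *Let $A=A_1\otimes I+I\otimes A_2$ with Hermitian $A_1,A_2$, and let $\psi$ satisfy (3.3). Then $\operatorname{dist}(\psi(A),S_r)\le\varepsilon$ for some $r=O(\log(2\kappa)\log(2\kappa/\varepsilon))$.*

*Proof* After opposite shifts of $A_1$ and $A_2$ we may assume $\lambda_{\min}(A_2)=0$. Their eigenvalues $x$ and $y$ then satisfy $x\ge1/\kappa$, $y\ge0$ and $x+y\le1$. Divide the $x$ into $O(\log2\kappa)$ groups, each contained in $[\frac34\xi,\xi]$, where $\xi$ is its largest member.

On the disc of radius $\xi/2$ about $\xi+y$ we have $|\psi|\le4\kappa$. Thus $m$ terms of the expansion of $\psi(x+y)$ in powers of $x-\xi$ leave an error of at most $8\kappa2^{-m}$. Each term is a function of $x$ times a function of $y$, and so contributes one Kronecker product per group. □

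## 4 Examples of approximate iterations

We treat (1.4) and (1.5) together. Let $\|\cdot\|$ be any operator norm on $\mathbb C^{n\times n}$, and assume

$$\|I-A\|\le t_0=1-\delta,\qquad0<\delta\le1,\qquad\kappa:=1/\delta. \tag{4.1}$$

For a Hermitian positive definite matrix scaled to $\|A\|_2=1$, we may take for $\kappa$ its condition number. Let $B=A^{1/2}$. The space $V$ consists of the pairs $X=(Y,Z)$, with $\|X\|=\|Y\|+\|Z\|$ and $\pi X=Y$.

### 4.1 Coupled iterations for $\sqrt A$

At step $k$ we use the following variables.

- **Case I**, for (1.5), and for (1.4) at $k=0$: $(P,Q)=(Y,Z)$.
- **Case II**, for (1.4) at $k\ge1$: $(P,Q)=(Z^{-1},Y^{-1})$.

The map (1.4) takes the same value at $(Y,Z)$ and at $(Z^{-1},Y^{-1})$. Using this, one checks without any commutativity that both iterations read

$$(P,Q)\mapsto\bigl(P\,h(I-QP),\ h(I-QP)\,Q\bigr), \tag{4.2}$$

where $h(x)=(1-x/2)^{-1}$ for (1.4) and $h(x)=1+x/2$ for (1.5). Since $P\,h(I-QP)=h(I-PQ)P$, both $I-QP$ and $I-PQ$ are transformed by $g(x)=1-(1-x)h(x)^2$. Explicitly,

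$$g(x)=\Bigl(\frac x{2-x}\Bigr)^2\quad\text{for (1.4)},\qquad g(x)=\frac{3x^2+x^3}4\quad\text{for (1.5)}.$$

These functions have non-negative Taylor coefficients (cf. [12]) and satisfy $g(t)\le t^2$ on $[0,1]$. We define $t_k$ and $\delta_k$ as in Sect. 2.3, so that $t_k\le\exp(-2^k\delta)$.

For any power series $\phi$ with non-negative coefficients which converges in the unit disc, expanding the products shows

$$\|\phi(x')-\phi(x)\|\le\phi(t+u)-\phi(t)\qquad\text{if }\|x\|\le t,\ \|x'-x\|\le u,\ t+u<1. \tag{4.3}$$

For a pair with $\|I-QP\|<1$ and $\|I-PQ\|<1$, define by principal square roots

$$N=(QP)^{1/2},\qquad M=(PQ)^{1/2},\qquad G=PN^{-1}=M^{-1}P .$$

In both cases $G=Y(ZY)^{-1/2}$, and

$$QG=N,\qquad GQ=M,\qquad GQG=GN=P. \tag{4.4}$$

The identity $(1-g(x))^{1/2}=(1-x)^{1/2}h(x)$ shows that (4.2) preserves $G$.

The exact iterates are functions of $A$, with $G=B$, $P_k=BN_k$ and $Q_k=B^{-1}N_k$. They satisfy

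$$\|I-N_k^2\|\le t_k,\qquad\|Q_k\|\le\prod_{j<k}h(t_j)=\sqrt{\delta_k/\delta}=:\mu_k .$$

As defects we choose

$$\rho_k(X)=t_k+\max\{\|QP-N_k^2\|,\ \|PQ-N_k^2\|\},$$

with $\rho_k=\infty$ if the inverses needed in Case II do not exist.

**Lemma 4.1** *Conditions (A1)–(A3) hold with $\alpha=2$, $\vartheta=\frac12$, $b=\frac12\sqrt\delta$, $\ell_k=20\mu_k$, $L_k=20/\sqrt{\delta_k}$ and $C_0=2$.*

*Proof* Condition (A1) follows from (4.3) with $\phi=g$ and from the invariance of $G$.

Suppose that $\rho_k(X)\le t_k+\theta\delta_k$ with $\theta\le\frac12$. Then (4.3) with $\phi(x)=1-\sqrt{1-x}$ gives

$$\|N-N_k\|,\ \|M-N_k\|\le\theta\sqrt{\delta_k},\qquad\|I-N\|,\ \|I-M\|\le1-\sqrt{\delta_k/2}. \tag{4.5}$$

Likewise $\|I-B\|\le1-\sqrt\delta$. For $X\in\Omega_k$ we therefore have $\|I-G\|\le1-\frac12\sqrt\delta$, and so

$$\|G\|,\|M\|,\|N\|\le2,\qquad\|G^{-1}\|\le2/\sqrt\delta,\qquad\|P\|\le4 .$$

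The identity $Q-Q_k=(N-N_k)G^{-1}+Q_k(B-G)G^{-1}$ yields $\|Q\|\le3\mu_k$.

By (4.4), $Y=GN$ in Case I and $Y=GN^{-1}$ in Case II. For $\rho=\rho_k(X)\le\frac12$ we have $\|N^{\pm1}-I\|\le(1-\rho)^{-1/2}-1\le\rho$. This proves (A3).

For (A2), let $X'=X+(E,F)$ and $\tau=\|E\|+\|F\|$, and mark the quantities belonging to $X'$ by primes. Since $\rho_k\ge t_k$, the premise of (A2) implies $\mu_k\tau\le\delta_k/40$. In Case I, the products $QP$ and $PQ$ change by at most $4\mu_k\tau+\tau^2\le5\mu_k\tau$. In Case II,

$$Q'P'=(I+QE)^{-1}QP(I+FP)^{-1},\qquad P'Q'=(I+PF)^{-1}PQ(I+EQ)^{-1}.$$

With $a=4\mu_k\tau\le\frac1{10}$, the Neumann series shows that the inverses exist, that $\|P'\|\le5$, and that both products change by at most $2a/(1-a)\le9\mu_k\tau$. This proves the first inequality of (A2). In particular, (4.5) applies to $X'$ with $\theta=\frac12$.

By (4.4), the drift $\Delta=G'-G$ satisfies the exact Sylvester equation

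$$M'\Delta+\Delta N=H:=(P'-P)-G'(Q'-Q)G. \tag{4.6}$$

In Case II we have $P'-P=-P'FP$ and $Q'-Q=-Q'EQ$. Hence

$$H=E-G'FG\quad\text{(Case I)},\qquad H=M'EN-P'FP\quad\text{(Case II)}. \tag{4.7}$$

Writing (4.6) as $2\Delta=H+(I-M')\Delta+\Delta(I-N)$ and using (4.5), we get $\sqrt{2\delta_k}\,\|\Delta\|\le\|H\|$. In Case I, $\|H\|\le4\tau+2\tau\|\Delta\|$ with $2\tau\le\sqrt{\delta_k}/20$. In Case II, $\|H\|\le20\tau$. In both cases $\|\Delta\|\le20\tau/\sqrt{\delta_k}$. □

### 4.2 Truncation with prescribed tolerances

Let arbitrary errors $E_k$ and $F_k$ be added to the two components at the steps $k=0,1,\dots$, and put $\tau_k=\|E_k\|+\|F_k\|$. The errors need not be symmetric or commute with $A$. A finite run is included by setting the later errors to zero.

**Theorem 4.2** *Assume (4.1) and*

$$\theta:=20\sqrt\kappa\sum_{k\ge0}\frac{\tau_k}{\sqrt{\delta_k}}\le\frac15 , \tag{4.8}$$

*which holds in particular if $100\kappa\sum_k\tau_k\le1$. Let $m=\lceil\log_2(3\kappa)\rceil$ and $\sigma=20\sqrt\kappa\sup_{k>m}\tau_k$. Then the truncated iterations (1.4) and (1.5) are well defined, $\tilde Y_k$ converges, and*

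$$\|\tilde Y_k-\sqrt A\|\le2^{-2^{k-m}}+8\sigma^2+20\sum_{j\le k}\frac{\tau_j}{\sqrt{\delta_j}}\qquad(k>m). \tag{4.9}$$

*Proof* With the constants of Lemma 4.1 we have $\sum\ell_k\tau_k/\delta_k=\theta$ and $\sum L_k\tau_k=\theta\sqrt\delta\le b$. Thus Theorem 2.6 applies, and $s_m\le e^{-3}+\frac15\le\frac14$.

For $k>m$ we have $s_k\le s_{k-1}^2+\sigma$, so $2s_k\le\max\{(2s_{k-1})^2,4\sigma\}$. Since $4\sigma\le4\theta<1$, induction gives $2s_{m+j}\le\max\{2^{-2^j},4\sigma\}$. Now (2.11) implies (4.9).

Because $\ell_k\tau_k\to0$, the number $s=\limsup s_k\le\theta$ satisfies $s\le s^2$, so $s=0$. The increments of $G(\tilde X_k)$ are bounded by the summable sequence $L_k\tau_k$. Hence $G(\tilde X_k)$ converges, and by (A3) $\tilde Y_k$ has the same limit. □

Since $\delta_k\ge\frac12\min(1,2^k\delta)$, a constant tolerance $\tau$ over $K$ steps, subject to (4.8), contributes $O((\sqrt\kappa+K)\tau)$ to the error.

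For (1.5), the weights in (4.8) and in the last term of (4.9) are sharp at every step up to absolute constants. Indeed, for the scalar $A=\delta$, the single error $E_j=-\sqrt{\delta\delta_j}$ makes all subsequent $\tilde Y_k$ vanish. A small $E_j$ moves the limit by $E_j/(2\sqrt{\delta_j})$ to first order.

For Hermitian matrices, the condition number disappears from the leading term of the backward error.

**Theorem 4.3** *Let $A$ be Hermitian with spectrum in $[\delta,1]$, and let (4.8) hold in the spectral norm. Then, for both iterations, $\tilde B=\lim\tilde Y_k$ satisfies*

$$\|\tilde B^2-A\|_F\le\frac{(1+\theta)^5}{1-\theta}\sum_{k\ge0}\bigl(\|E_k\|_F+\|F_k\|_F\bigr). \tag{4.10}$$

*Proof* Consider step $k$, with unprimed quantities before the truncation and primed ones after it. By Theorem 2.6, both pairs satisfy (4.5) with the present $\theta$, and $\|G-B\|,\|G'-B\|\le\theta\sqrt\delta$.

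The matrix $N_k$ is Hermitian and commutes with $B$. Since $0\le g(t)\le t$, we have $B\le N_k\le I$, and also $N_k\ge\sqrt{\delta_k}\,I$. Hence $G,G',N,N',M'$ have norm at most $1+\theta$, and $P,P'$ have norm at most $(1+\theta)^2$. By (4.7),

$$\|H\|_F\le(1+\theta)^4(\|E_k\|_F+\|F_k\|_F).$$

Put $\Delta_k=G'-G$ and $\nu=\|N_k\Delta_k+\Delta_kN_k\|_F$. Comparing entries in a common orthonormal eigenbasis of $B$ and $N_k$ gives

$$2\sqrt{\delta_k}\,\|\Delta_k\|_F\le\nu,\qquad\|B\Delta_k+\Delta_kB\|_F\le\nu .$$

From (4.5) and (4.6) we obtain

$$\nu\le\|H\|_F+2\theta\sqrt{\delta_k}\,\|\Delta_k\|_F\le\|H\|_F+\theta\nu .$$

Therefore $D=\tilde B-B=\sum_k\Delta_k$ satisfies

$$\|BD+DB\|_F\le\frac{(1+\theta)^4}{1-\theta}\sum_k(\|E_k\|_F+\|F_k\|_F).$$

Finally, $\tilde B^2-A=BD+DB+D^2$, and $\|D^2\|_F\le\theta\sqrt\delta\,\|D\|_F\le\frac\theta2\|BD+DB\|_F$. □

The leading constant one cannot be improved: if only $E_0$ is non-zero, then $\tilde B^2-A=E_0$. For geometrically decreasing tolerances, as in the experiment of [8, Sect. 4.2.2], (4.10) bounds the residual by a fixed multiple of the first tolerance, provided that (4.8) holds.

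### 4.3 Truncation to a fixed format

**Theorem 4.4** *Assume (4.1). Then (1.4) and (1.5) satisfy (2.1) and (2.2) with constants depending only on $\kappa$. There are $\Gamma$ and $\varepsilon_0$, depending only on $\kappa$ and $c_R$, with*

$$\log\Gamma,\ \log(1/\varepsilon_0)=O\bigl(\log^2(2\kappa(1+c_R))\bigr),$$

*such that the following holds. If (2.4) is satisfied with $0<\varepsilon\le\varepsilon_0$ and $K=\lceil\log_2(\kappa\log(3\kappa/\varepsilon))\rceil$, then the compensated process (2.5), started at $(A,I)$, gives*

$$\|\tilde Y_K-A^{1/2}\|+\|\tilde Z_K-A^{-1/2}\|\le3\Gamma\varepsilon .$$

*Proof* Here $C$ denotes absolute constants. The matrices $Y_k^{\pm1}$ and $Z_k^{\pm1}$ are products of one factor $B^{\pm1}$ and one factor $N_k^{\pm1}$. Hence their norms are at most $4\kappa$, and $\|X_k-X_\infty\|\le3\kappa t_k$. Thus (2.1) holds with $T_k=\Phi'(X_k)$, $\eta=1/(8\kappa)$ and $q,c_2\le(2\kappa)^C$.

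For both iterations the derivative at the limit is the idempotent map

$$T(E,F)=\tfrac12\bigl(E-BFB,\ F-B^{-1}EB^{-1}\bigr).$$

Since $T_k$ depends polynomially on $Y_k^{\pm1}$ and $Z_k^{\pm1}$, we have $\|T_k-T\|\le(2\kappa)^Ct_k$. By (2.3), condition (2.2) holds with $a_j=(2\kappa)^C\exp(-2^j/\kappa)$.

Put $\Lambda=(1+c_R)(2\kappa)^C$. In the sum

$$\log\Gamma=\sum_j\log\bigl(1+\Lambda\exp(-2^j/\kappa)\bigr),$$

there are $O(\log\Lambda)$ terms with $2^j\le2\kappa\log\Lambda$, each of size $O(\log\Lambda)$. The remaining terms add up to $O(1)$.

Since $K\le C\kappa\varepsilon^{-1/4}$, condition (2.6) holds when $\varepsilon$ is below a fixed negative power of $\Lambda\Gamma$. The choice of $K$ ensures $3\kappa t_K\le\varepsilon$, and Theorem 2.3 finishes the proof. □

**Corollary 4.5** *Let $A$ be Hermitian of order $n$ with spectrum in $[1/\kappa,1]$, and let $0<\epsilon<1$. If $A$ is a Kronecker sum as in Lemma 3.2, the compensated iteration (1.5) reaches the accuracy $\epsilon$ in the spectral norm with SVD truncation to a fixed Kronecker rank*

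$$r=O\Bigl(\log(2\kappa)\bigl[\log(1/\epsilon)+\log^2(2\kappa n)\bigr]\Bigr).$$

*If $A$ has cut rank $r_A$, the same holds for (1.4) and (1.5) in the hierarchical format, with $r$ multiplied by $r_A$.*

*Proof* The exact iterates are $\psi(A)$ with $\psi(z)=z^{\pm1/2}(1-g_k(1-z))^{\pm1/2}$, where $g_k$ is the $k$-fold composition of $g$. Since $|g_k(x)|\le|x|$ in the unit disc, these functions satisfy (3.3). Apply Theorem 4.4 with $c_R=\sqrt n$ and $\varepsilon=\min(\varepsilon_0,\epsilon/(3\Gamma))$, and use (3.1) with Lemma 3.2 or Lemma 3.1. □

## 5 Concluding remarks

Truncation can preserve superlinear convergence even if the iteration does not correct its own errors. For a smooth iteration satisfying (1.6), whose exact orbit is approximable up to a small $\varepsilon$, the compensated process attains the optimal order $O(\varepsilon)$ with a fixed truncation operator. For the coupled square root iterations with $\|I-A\|<1$, plain truncation suffices if the tolerances satisfy (4.8).

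Two questions remain. We do not know whether the linear growth of the auxiliary rank in (3.2) can be avoided, nor whether the constant $\Gamma$ in Theorem 4.4 can be made polynomial in $\kappa$.

## References

1. Antoulas, A.C., Anderson, B.D.O.: On the scalar rational interpolation problem. IMA J. Math. Control Inform. **3**, 61–88 (1986)
2. Bachmayr, M., Dahmen, W.: Adaptive near-optimal rank tensor approximation for high-dimensional operator equations. Found. Comput. Math. **15**, 839–898 (2015)
3. Bachmayr, M., Schneider, R.: Iterative methods based on soft thresholding of hierarchical tensors. Found. Comput. Math. **17**, 1037–1083 (2017)
4. Banks, J., Garza-Vargas, J., Kulkarni, A., Srivastava, N.: Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. Found. Comput. Math. **23**, 1959–2047 (2023)
5. Challacombe, M., Haut, T., Bock, N.: A $N$-body solver for square root iteration. arXiv:1508.05856 (2015)
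6. Colbrook, M.J.: Schur decomposition with logarithmic precision in cubic time up to logarithmic factors. arXiv:2611.29923 (2026)
7. Dolbeault, M., Sachsenmaier, P., Zoccolan, F.: Accurate rank-controlled step-truncation methods for matrix differential equations. arXiv:2611.29710 (2026)
8. Hackbusch, W., Khoromskij, B.N., Tyrtyshnikov, E.E.: Approximate iterations for structured matrices. Numer. Math. **109**, 365–383 (2008)
9. Higham, N.J.: Stable iterations for the matrix square root. Numer. Algorithms **15**, 227–242 (1997)
10. Higham, N.J., Mackey, D.S., Mackey, N., Tisseur, F.: Functions preserving matrix groups and iterations for the matrix square root. SIAM J. Matrix Anal. Appl. **26**, 849–877 (2005)
11. Kahan, W.: Further remarks on reducing truncation errors. Commun. ACM **8**, 40 (1965)
12. Kenney, C., Laub, A.J.: Rational iterative methods for the matrix sign function. SIAM J. Matrix Anal. Appl. **12**, 273–291 (1991)
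13. Massei, S., Robol, L.: Decay bounds for the numerical quasiseparable preservation in matrix functions. Linear Algebra Appl. **516**, 212–242 (2017)
14. Rubensson, E.H., Rudberg, E., Sałek, P.: Density matrix purification with rigorous error control. J. Chem. Phys. **128**, 074106 (2008)
15. Shah, R.: Fast Hermitian diagonalization with nearly optimal precision. arXiv:2408.09880 (2024)
16. Tyrtyshnikov, E.E.: Tensor approximations of matrices generated by asymptotically smooth functions. Sb. Math. **194**, 941–954 (2003)
17. Zhu, L., Wu, F., Ye, K., Zhao, Y., Hu, J., Zhong, W.: A new stable and inversion-free iteration for computing the matrix square root of large and sparse matrices. Electron. Trans. Numer. Anal. **65**, 326–346 (2026)
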